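# Lower Bounds on the Size of Markov Lattices for Dynamic Risk Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a finite Markov chain (a lattice) needs to reproduce, within $\varepsilon$, the dynamic risk of a $T$-stage Markov system on an $n$-dimensional cube, for all costs whose Lipschitz constants sum to at most one. If the kernels are nonexpansive in the Wasserstein distance $W_\infty$, a grid with $\lceil 2T/\varepsilon\rceil^n$ points per stage serves all law-invariant coherent risk mappings. We prove that, in the worst case, an average of $(T/\varepsilon)^{n-o(1)}$ nodes per stage is necessary if one lattice has to serve two different nonzero degrees of risk aversion in the Average Value at Risk or in the mean–semideviation measure. The term $o(1)$ vanishes as $\varepsilon\to0$, uniformly in $T$, and the nodes and transition probabilities of the lattice are arbitrary. If the kernels are only nonexpansive in $W_p$ with $p<\infty$, a single Average Value at Risk can force a size exponential in $T$ at a fixed accuracy. Finally, on the systems used for the first lower bound, any one Average Value at Risk of a sufficiently small level can be served with a number of nodes per stage independent of $T$.

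## 1 Introduction

Let $\mathcal X=[-2,2]^n$, and let $|\cdot|$ be the maximum norm. The object to be approximated is a Markov system
$$X_{t+1}\sim Q_t(X_t),\qquad t=0,\dots,T-1, \tag{1}$$
with kernels $Q_t:\mathcal X\to\mathcal P(\mathcal X)$ and a given initial state $x_0$. For Lipschitz costs $c=(c_1,\dots,c_T)$, with $c_0=0$, and a transition risk mapping $\sigma$, its risk is $V^\sigma(c)=v_0(x_0)$, where
$$v_T=c_T,\qquad v_t(x)=c_t(x)+\sigma\big(Q_t(x),v_{t+1}\big),\quad t=T-1,\dots,0. \tag{2}$$
Two standard choices of $\sigma$ are the Average Value at Risk and the mean–semideviation of order $p\in[1,\infty)$:
$$\mathrm{AVaR}_\alpha(\mu,v)=\inf_{s\in\mathbb R}\big\{s+\alpha^{-1}\mathbb E_\mu(v-s)_+\big\},\qquad \alpha\in(0,1],$$
$$\mathrm{msd}_{p,\varkappa}(\mu,v)=\mathbb E_\mu v+\varkappa\,\|(v-\mathbb E_\mu v)_+\|_{L_p(\mu)},\qquad \varkappa\in[0,1].$$

Lin and Ruszczyński [8, 9] replace (1) by a finite chain, which they build from the kernels alone by making the integrated transportation distance $\Delta_t$ between the true and approximate kernels small. They prove [8, Thm. 4.1] that
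$$|\widetilde v_0(x_0)-v_0(x_0)|\le\sum_{t=0}^{T-1}L_t\Big(\prod_{j<t}K_j\Big)\Delta_t, \tag{3}$$
where $L_t$ and $K_t$ are Lipschitz constants of the risk mapping in its measure and function arguments. In their option pricing experiments, the total number of nodes grows linearly in $T$. A recombining binomial tree, in comparison, has on the order of $T^{n+1}$ nodes.

Estimate (3) does not guarantee linear growth at a fixed accuracy, because it adds $T$ errors and may amplify them exponentially. One might hope that a finer analysis, or a better chain, removes these effects. Our aim is to show that in the worst case neither can be removed, however the chain is constructed.

After the preliminaries, in §3 we give a lower bound on the size of a family of paths that can follow every bounded sequence of velocities. In §4 we use it to prove our main result. For $W_\infty$-nonexpansive kernels, a chain that is $\varepsilon$-accurate for two strictly ordered risk-averse mappings needs, in the worst case, $T(T/\varepsilon)^{n-o(1)}$ nodes as $\varepsilon\to0$. Thus the uniform grid has the optimal exponent. In §5 we show that $W_p$-nonexpansive kernels with finite $p$, which satisfy the kernel assumption of [8, §4], can require exponentially many nodes for one Average Value at Risk. In §6 we illustrate why the main proof uses two risk mappings.

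Most quantitative results on finite approximations of processes are upper bounds for specific constructions. Quantization trees for optimal stopping are analyzed in [1], and scenario trees in the nested distance in [14]. For backward stochastic differential equations, Ref. [13] reduces the accumulation of quantization errors from order $T$ to order $\sqrt T$. The classical lower bound of order $\varepsilon^{-n}$ comes from quantizing one distribution [5]; see [7] for a version for a one-step control problem. It does not grow with the horizon. Horizon-dependent lower bounds are known for the number of queries in discounted dynamic programming [3] and for the error caused by a prescribed perturbation of a kernel [10]. They do not restrict a chain designed with full knowledge of the system. We know of no earlier bound, for such chains in our setting, that makes the number of nodes per stage grow with $T$.

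The closest result in spirit is due to Wang [19]. For fixed $n$, a deterministic branching program that approximates the frequencies of $n+1$ symbols in a word of length $T$, within $T/(3n)$, needs width of order $T^n$. Our hard system also contains a counter. However, a lattice reads no input, may misrepresent a fraction of the increments, and may randomize. Randomized counters can be very small [12], so a different proof is needed.

## 2 Preliminaries

We first fix the class of risk mappings, then the class of approximations, and finally recall the probabilistic inequalities that we use.

### 2.1 Transition risk mappings

Throughout, $\sigma(\mu,v)$ is the value of a law-invariant coherent measure of risk at the bounded random variable $v(Y)$, where $Y\sim\mu$; see [17] and [18, Ch. 6]. Such a measure is monotone, translation equivariant, positively homogeneous, and subadditive. In particular, it is 1-Lipschitz in the supremum norm. For $\mu$ on a finite set,
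$$\sigma(\mu,v)=\max_{\nu\in\mathcal A_\sigma(\mu)}\mathbb E_\nu v, \tag{4}$$
where $\mathcal A_\sigma(\mu)$ is the set of probability measures $\nu$ such that $\mathbb E_\nu v\le\sigma(\mu,v)$ for all $v$. Each such $\nu$ is absolutely continuous with respect to $\mu$. For $\mathrm{AVaR}_\alpha$ and $\mathrm{msd}_{p,\varkappa}$ these sets are, respectively,
$$\{\nu:\ \nu\le\mu/\alpha\}\qquad\text{and}\qquad\big\{(1+h-\mathbb E_\mu h)\mu:\ h\ge0,\ \|h\|_{L_{p'}(\mu)}\le\varkappa\big\},$$
where $1/p+1/p'=1$.

**Definition 2.1.** For $\theta\in(0,1/2]$, we write $\sigma\prec_\theta\sigma'$ if
$$\sigma'(\mu,v)\ge\mathbb E_\nu v+\theta\,\mathbb E_\nu|v-\mathbb E_\nu v|$$
for every $\mu$ on a finite set, every $\nu\in\mathcal A_\sigma(\mu)$, and every $v$.

This says that $\sigma'$ is more risk-averse than $\sigma$ by a margin $\theta$. It implies $\mathcal A_\sigma(\mu)\subset\mathcal A_{\sigma'}(\mu)$. For the expectation, $\mathcal A_{\mathbb E}(\mu)=\{\mu\}$. If $\mathbb E_\mu g=0$, then $\mathbb E_\mu[gv]=\mathbb E_\mu[g(v-\mathbb E_\mu v)]$. Hence $\mathbb E\prec_\theta\sigma$ yields
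$$(1+g)\mu\in\mathcal A_\sigma(\mu)\qquad\text{whenever }\ \mathbb E_\mu g=0,\ |g|\le\theta. \tag{5}$$

### 2.2 Lattices

A *lattice* $\mathcal L$ consists of finite sets of nodes $\mathcal I_0=\{i_0\},\mathcal I_1,\dots,\mathcal I_T$, kernels $\widetilde Q_t:\mathcal I_t\to\mathcal P(\mathcal I_{t+1})$, and a location $z(i)\in\mathcal X$ for each node. Its *size* is $|\mathcal L|=\sum_{t=1}^T\#\mathcal I_t$. Different nodes may share a location, so a lattice may carry auxiliary memory. No relation between $\widetilde Q_t$ and $Q_t$ is assumed.

Recursion (2), with the kernels $\widetilde Q_t$ and the costs $c_t(z(i))$, defines functions $\widetilde v_t$ and the value $\widetilde V^\sigma(c)=\widetilde v_0(i_0)$.

**Definition 2.2.** Let $\|c\|=\sum_{t=1}^T\mathrm{Lip}(c_t)$. A lattice is *$\varepsilon$-accurate for $\sigma$* if $|\widetilde V^\sigma(c)-V^\sigma(c)|\le\varepsilon\|c\|$ for all Lipschitz cost sequences $c$.

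We denote the random node at time $t$ by $I_t$, and its location by $Z_t=z(I_t)$. A Markov law $\nu$ of $(I_t)$ is *$\sigma$-admissible* if its transition from each node $i\in\mathcal I_t$ belongs to $\mathcal A_\sigma(\widetilde Q_t(i))$. Backward induction in (4) gives
$$\widetilde V^\sigma(c)=\max\Big\{\mathbb E^\nu\sum_{t=1}^Tc_t(Z_t):\ \nu\text{ is $\sigma$-admissible}\Big\}. \tag{6}$$
A system with finitely supported kernels is itself a lattice, so (6) applies to it as well.

### 2.3 Two inequalities

*Burkholder's inequality* [2, Thm. 3.1]. For a real martingale $f_0,\dots,f_K$ and $x>0$,
$$\mathbb P\Big\{\sum_{j=1}^K(f_j-f_{j-1})^2>x^2\Big\}\le\frac{3\,\mathbb E|f_K|}{x}. \tag{7}$$

*The bounded differences inequality* [11]. Let $f$ be a function of $N$ independent random variables which changes by at most $d$ when one of them is changed. Then, for $s,x>0$,
$$\mathbb E\,e^{s(f-\mathbb Ef)}\le e^{s^2Nd^2/8},\qquad \mathbb P\{f-\mathbb Ef\ge x\}\le e^{-2x^2/(Nd^2)}. \tag{8}$$

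## 3 Tracking Families of Paths

The following deterministic notion underlies the main lower bound.

**Definition 3.1.** A finite family $\mathcal F$ of paths $\varphi=(\varphi_0,\dots,\varphi_N)$ in $\mathbb R^n$ is *$\gamma$-tracking* if for all $m_1,\dots,m_N\in[-1,1]^n$ there is $\varphi\in\mathcal F$ with
$$\sum_{k=1}^N|\varphi_k-\varphi_{k-1}-m_k|\le\gamma N. \tag{9}$$
Its *sections* are the sets $S_k=\{\varphi_k:\varphi\in\mathcal F\}$.

The paths that start at zero and have increments in $\gamma\mathbb Z^n\cap[-1,1]^n$ form a $\gamma$-tracking family whose sections have at most $(2N/\gamma+1)^n$ points. Condition (9) allows a position error as large as $\gamma N$. Nevertheless, the exponent $n$ is almost optimal when $\gamma$ is small.

**Theorem 3.2.** *There is a constant $C=C(n)$ with the following property. Let $\eta\in(0,1/2]$, let $N$ be a power of two, and let $M\ge3$. If $\mathcal F$ is $\eta^{16}$-tracking and each of its sections has at most $M$ points, then some $\varphi\in\mathcal F$ satisfies*
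$$\frac1N\sum_{k=1}^N\#\{x\in S_k:\ |x-\varphi_k|\le N\}\ \ge\ \Big(\frac{\eta^6N}{4\ln M}\Big)^nN^{-C\eta}. \tag{10}$$

We defer the proof to the Appendix.

**Remark 3.3.** The proof uses random velocities whose variance is divided equally among the dyadic time scales. Sequences of this type appear in lower bounds for online prediction [4, 15]. A path satisfying (9) must follow such velocities closely at most scales. We show that this prevents it from favoring the denser parts of $S_k$ at most spatial scales, although the path is selected with knowledge of all the velocities. Counting points scale by scale is related to the local entropy averages of [6]. We control the effect of the selection by its entropy, as in [16].

## 4 The Size of Lattices for Nonexpansive Systems

We work under the following assumptions.

**(B1)** The system is *nonexpansive*: $W_\infty(Q_t(x),Q_t(x'))\le|x-x'|$ for all $t,x,x'$. In other words, the two next states can be coupled to be at distance at most $|x-x'|$ almost surely.

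**(B2)** The risk mappings satisfy $\mathbb E\prec_\theta\sigma\prec_\theta\sigma'$.

Assumption (B1) implies the same inequality for every $W_p$. Examples satisfying (B2) are given at the end of the section. For comparison, we first record the standard estimate for a uniform grid.

**Theorem 4.1.** *Under (B1), for every $\varepsilon>0$ there is a lattice with at most $\lceil2T/\varepsilon\rceil^n$ nodes per stage that is $\varepsilon$-accurate for all the risk mappings of §2.1 simultaneously.*

*Proof.* Choose $\lceil2T/\varepsilon\rceil^n$ points such that each $x\in\mathcal X$ is within $\varepsilon/T$ of one of them. Use them at every stage $t\ge1$, place the root at $x_0$, and let $\widetilde Q_t(x)$ be the image of $Q_t(x)$ under a nearest-point map. By (B1) and the Lipschitz property of $\sigma$,
$$\mathrm{Lip}(v_t)\le\mathrm{Lip}(c_t)+\mathrm{Lip}(v_{t+1}),$$
and so $\mathrm{Lip}(v_t)\le\|c\|$. Therefore the largest value of $|\widetilde v_t-v_t|$ at a node of stage $t$ exceeds that of stage $t+1$ by at most $\varepsilon\|c\|/T$. At stage $T$ it is zero. ∎

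The next lemma explains the use of two risk mappings. If both $c$ and $-c$ have small $\sigma'$-risk on a lattice, then the costs nearly telescope under every $\sigma$-admissible law. Their running total is then essentially stored in the current node.

**Lemma 4.2.** *Suppose $\sigma\prec_\theta\sigma'$, $\widetilde V^{\sigma'}(c)\le b$, and $\widetilde V^{\sigma'}(-c)\le b$. Then there are functions $a_t:\mathcal I_t\to\mathbb R$, with $a_0=0$, such that every $\sigma$-admissible law $\nu$ satisfies*
$$\mathbb E^\nu\sum_{t=1}^T\big|c_t(Z_t)+a_t(I_t)-a_{t-1}(I_{t-1})\big|\le\frac{4b}{\theta}. \tag{11}$$

*Proof.* Let $\widetilde v_t$ be the lattice values for $c$ and $\sigma'$. Put $a_T=0$ and $a_t(i)=\sigma'(\widetilde Q_t(i),\widetilde v_{t+1})$ for $t<T$; we adjust $a_0$ at the end. The expression under the absolute value in (11) is $D_t=\widetilde v_t(I_t)-a_{t-1}(I_{t-1})$. With $\bar D_t=\mathbb E^\nu[D_t\mid I_{t-1}]$, Definition 2.1 gives
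$$\bar D_t+\theta\,\mathbb E^\nu\big[|D_t-\bar D_t|\ \big|\ I_{t-1}\big]\le0 .$$
Thus $\bar D_t\le0$ and $\mathbb E^\nu|D_t|\le-(1+1/\theta)\,\mathbb E^\nu D_t$. Summing over $t$, we obtain
$$0\le\mathbb E^\nu\sum_t|D_t|\le(1+1/\theta)\Big(a_0-\mathbb E^\nu\sum_tc_t(Z_t)\Big).$$
Here $a_0=\widetilde V^{\sigma'}(c)\le b$. The law $\nu$ is also $\sigma'$-admissible, so (6) gives $\mathbb E^\nu\sum_tc_t(Z_t)\ge-b$. Consequently, the right-hand side is at most $2b(1+1/\theta)$, and $|a_0|\le b$. Replacing $a_0$ by zero adds at most $b$. Finally, $3b+2b/\theta\le4b/\theta$. ∎

We can now prove the main result.

**Theorem 4.3.** *For every $n\ge1$ and $\theta\in(0,1/2]$ there is a constant $C_0\ge2$ with the following property. For all $T\ge1$, $\eta\in(0,1/2]$, and $0<\varepsilon\le\eta^{C_0}$, there is a system satisfying (B1) such that, for any pair $\sigma,\sigma'$ satisfying (B2), every lattice that is $\varepsilon$-accurate for both $\sigma$ and $\sigma'$ has*
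$$\frac{|\mathcal L|}{T}\ \ge\ \Big(\frac{\eta^{C_0}\,T}{\varepsilon\ln(T/\varepsilon)}\Big)^n\,T^{-C_0\eta}. \tag{12}$$

*Proof.* **Step 1: the system.** Set
$$\beta=\frac\theta n,\qquad\lambda=\frac1{\beta\eta^{16}},\qquad\rho=\frac{100\,n\lambda\varepsilon}{\theta},$$
and let $R$ be the smallest even integer with $R\ge16n\lambda^2$. Then $R=O(\eta^{-32})$ and $\rho=O(\eta^{-16}\varepsilon)$, with constants depending only on $n$ and $\theta$. For $C_0$ large enough, $\rho\le1/(4R)$. The grid
$$\Gamma=10\rho\,\mathbb Z^n\cap\Big[-\frac1{4R},\frac1{4R}\Big]^n$$
has at least $(40R\rho)^{-n}$ points. We let $X_1$ be uniform on $\Gamma$, whatever the state at time zero.

If $T\le R$, the state remains at $X_1$. We return to this case in Step 4.

If $T>R$, let $N$ be the largest power of two with $1+NR\le T$. Then $N\ge T/(2R)$. Put $\delta=\rho/N$ and $t_k=1+kR$ for $k=0,\dots,N$. Let $\omega$ be the triangular wave of period $2/R$ given by
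$$\omega(x)=x\ \text{ on }\Big[-\frac1{2R},\frac1{2R}\Big],\qquad\omega(x)=\frac1R-x\ \text{ on }\Big[\frac1{2R},\frac3{2R}\Big].$$
Applying it to each coordinate, define
$$u(x)=x-\omega(x),\qquad F(x)=\omega(x)+\delta u(x)=(1-\delta)\,\omega(x)+\delta x .$$
Then $\mathrm{Lip}(u)\le2$ and $\mathrm{Lip}(F)\le1$. Let $\Pi$ be the coordinatewise projection onto $\mathcal X$, and let the vectors $\xi_t$ be independent and uniform on $\{-1,1\}^n$. For $t\ge1$, set
$$X_{t+1}=\begin{cases}\Pi\big(F(X_t)+\xi_{t+1}/R\big)&\text{if }t\in\{t_0,\dots,t_{N-1}\},\\ \Pi\big(X_t+\xi_{t+1}/R\big)&\text{for the other }t<t_N,\\ X_t&\text{if }t\ge t_N.\end{cases} \tag{13}$$
Using the same $\xi_{t+1}$ for two different states verifies (B1).

Define
$$U_k=\frac1R\sum_{t_{k-1}<t\le t_k}\xi_t,\qquad Y_k=X_1+\delta(U_1+\dots+U_k).$$
Since $R$ is even, $U_k\in(2/R)\mathbb Z^n$. Also, $|Y_k|\le1/(4R)+\rho\le1/(2R)$ and $F(X_1)=Y_0$. By induction, the projection is never active, and
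$$X_{t_k}=Y_{k-1}+U_k,\qquad u(X_{t_k})=U_k,\qquad F(X_{t_k})=Y_k,\qquad k=1,\dots,N.$$
Hence every trajectory satisfies
$$F(X_{t_N})-X_1-\delta\sum_{k=1}^Nu(X_{t_k})=0. \tag{14}$$

**Step 2: accuracy for $\sigma'$ forces the lattice to count.** Each coordinate of the left-hand side of (14) is the total of a cost sequence $c$ with $\|c\|\le2+2\rho\le3$. Formula (6), applied to the system, gives $V^{\sigma'}(\pm c)=0$. Therefore $\widetilde V^{\sigma'}(\pm c)\le3\varepsilon$. Applying Lemma 4.2 to each coordinate, we obtain functions $a_t:\mathcal I_t\to\mathbb R^n$.

For $i\in\mathcal I_{t_k}$, put $\Phi_k(i)=a_{t_k}(i)$ if $k<N$, and $\Phi_N(i)=a_{t_N}(i)+F(z(i))$. Along a lattice path we abbreviate $\Phi_k(I_{t_k})$ to $\Phi_k$ and define
$$A=|\Phi_0-Z_1|+\sum_{k=1}^N\big|\Phi_k-\Phi_{k-1}-\delta u(Z_{t_k})\big| .$$
Grouping the terms of (11) into $t=1$ and the blocks $t_{k-1}<t\le t_k$, we get
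$$\mathbb E^\nu A\le12n\varepsilon/\theta\qquad\text{for every $\sigma$-admissible }\nu. \tag{15}$$

For $y\in\Gamma$, let
$$\ell(y)=\frac1N\sum_{k=1}^N\#\{i\in\mathcal I_{t_k}:\ |\Phi_k(i)-y|\le4\rho\}.$$
The balls of radius $4\rho$ around the points of $\Gamma$ are disjoint, so $\sum_y\ell(y)\le|\mathcal L|/N$. Thus the set
$$\Gamma_0=\Big\{y\in\Gamma:\ \ell(y)\le\frac{2|\mathcal L|}{N\,\#\Gamma}\Big\}$$
contains at least half of $\Gamma$.

**Step 3: accuracy for $\sigma$ forces the counter to follow every velocity.** Fix $m_1,\dots,m_N\in[-1,1]^n$. Consider the costs
$$c_1(x)=\big(\rho-\mathrm{dist}(x,\Gamma_0)\big)_+,\qquad c_{t_k}(x)=-\lambda\delta\,|u(x)-\beta m_k|,\quad k=1,\dots,N,$$
with all other costs zero. We have $\|c\|\le1+2\lambda\rho\le2$.

In the original system, keep $X_1$ uniform and give each $\xi_t$ in block $k$ the density $1+\beta\langle m_k,\xi_t\rangle$. By (5), this law is $\sigma$-admissible. Under it, the $\xi_t$ in block $k$ are independent with mean $\beta m_k$, and so
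$$\mathbb E|U_k-\beta m_k|\le\sqrt{n/R}\le1/(4\lambda).$$
It follows that $V^\sigma(c)\ge\rho/2-\rho/4$, and then $\widetilde V^\sigma(c)\ge\rho/4-2\varepsilon$.

Let $\nu$ attain the maximum in (6) on the lattice, and put $B=\delta\sum_{k=1}^N|u(Z_{t_k})-\beta m_k|$. By (15) and the choice of $\rho$,
$$\mathbb E^\nu\big[c_1(Z_1)-\lambda(A+B)\big]\ge\frac\rho4-2\varepsilon-\frac{12n\lambda\varepsilon}\theta>0 .$$
Hence there is a lattice path on which $A+B<\rho/\lambda$ and $|Z_1-y|<\rho$ for some $y\in\Gamma_0$. On this path,
$$\sum_{k=1}^N|\Phi_k-\Phi_{k-1}-\beta\delta m_k|\le\frac\rho\lambda=\beta\delta\,\eta^{16}N, \tag{16}$$
and
$$|\Phi_k-y|\le\rho+(A+B)+\beta\delta N\le3\rho,\qquad k=0,\dots,N. \tag{17}$$

**Step 4: counting the nodes.** Let $\mathcal F$ consist of the sequences $\varphi_k=\Phi_k/(\beta\delta)$ obtained in Step 3 from all choices of the velocities. This family is finite, and by (16) it is $\eta^{16}$-tracking. Its sections have at most $M=\max(3,|\mathcal L|)$ points.

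Take the path $\varphi$ given by Theorem 3.2, and the corresponding point $y\in\Gamma_0$ from (17). Distinct points of $S_k$ within distance $N$ of $\varphi_k$ come from distinct nodes $i\in\mathcal I_{t_k}$, and these nodes satisfy $|\Phi_k(i)-y|\le3\rho+\beta\delta N\le4\rho$. Therefore $\ell(y)$ is at least the right-hand side of (10). Since $y\in\Gamma_0$ and $T/(2R)\le N\le T$,
$$|\mathcal L|\ge\frac{\#\Gamma}2\cdot\frac T{2R}\Big(\frac{\eta^6T}{8R\ln M}\Big)^nT^{-C\eta}. \tag{18}$$

If $T\le R$, then (18) follows from $\#\mathcal I_1\ge\#\Gamma/2$. To verify the latter, suppose it fails. Let $c_1$ be the distance to the set of first-stage locations, and let the other costs vanish. Then $\widetilde V^\sigma(c)=0$, whereas $V^\sigma(c)\ge\mathbb E\,c_1(X_1)\ge5\rho/2>\varepsilon$. This contradicts accuracy.

Finally, (12) is evident if $|\mathcal L|\ge T(T/\varepsilon)^n$. Otherwise $\ln M\le(n+1)\ln(T/\varepsilon)$. We substitute this, and the estimates of $\#\Gamma$, $R$, and $\rho$, into (18). Since $\eta\le1/2$, the constant factors can be absorbed into a power of $\eta$. This gives (12) for $C_0$ large enough. ∎

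Fix a pair satisfying (B2). Let $M^*(T,\varepsilon)$ be the least number such that every system satisfying (B1) has a lattice of size at most $TM^*(T,\varepsilon)$ that is $\varepsilon$-accurate for both mappings. By Theorem 4.1, $M^*(T,\varepsilon)\le\lceil2T/\varepsilon\rceil^n$.

**Corollary 4.4.** *The following statements hold.*

1. *As $\varepsilon\to0$, $\ \ln M^*(T,\varepsilon)/\ln(T/\varepsilon)\to n$, uniformly in $T\ge1$.*
2. *For every fixed $\varepsilon\le2^{-C_0}$,*
$$\liminf_{T\to\infty}\frac{\ln M^*(T,\varepsilon)}{\ln T}\ge n-C_0\,\varepsilon^{1/C_0}.$$
3. *If $\ln(T/\varepsilon)\ge2$ and $\varepsilon\le(\ln(T/\varepsilon))^{-C_0}$, then*
$$M^*(T,\varepsilon)\ge e^{-C_0}\,(T/\varepsilon)^n\,(\ln(T/\varepsilon))^{-n(C_0+1)}.$$

*Proof.* For the first statement, take logarithms in (12) and divide by $\ln(T/\varepsilon)$, which is at least $\ln(1/\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$. Theorem 4.1 gives the matching upper limit. For the other two statements, use (12) with $\eta=\varepsilon^{1/C_0}$ and $\eta=1/\ln(T/\varepsilon)$, respectively. ∎

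**Remark 4.5.** At a sufficiently small fixed accuracy, no method that builds one lattice for both mappings can guarantee a size linear in $T$, even for $n=1$. For the expectation alone, linear size is easy: round each marginal distribution to a grid of $\lceil2/\varepsilon\rceil^n$ points and make the stages independent. Our bound is a worst-case statement. The system (13) depends on $T$, $\varepsilon$, and $\eta$, and the proof uses running costs. It makes no claim about the risk-neutral stopping problems in the experiments of [8].

It remains to verify (B2) for the standard mappings. Given $\nu\in\mathcal A_\sigma(\mu)$ and $v$, put $s=\mathrm{sign}(v-\mathbb E_\nu v)$ and $g=\theta(s-\mathbb E_\nu s)$. Then $|g|\le2\theta\le1$, and $\nu'=(1+g)\nu$ is a probability measure with
$$\mathbb E_{\nu'}v=\mathbb E_\nu v+\theta\,\mathbb E_\nu|v-\mathbb E_\nu v|.$$
To prove $\sigma\prec_\theta\sigma'$, it suffices to show that $\nu'\in\mathcal A_{\sigma'}(\mu)$.

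**Example 4.6.** If $\nu\le\mu/\alpha$, then $\nu'\le(1+2\theta)\mu/\alpha$. Hence $\mathrm{AVaR}_\alpha\prec_\theta\mathrm{AVaR}_{\alpha'}$ whenever $(1+2\theta)\alpha'\le\alpha$. Since $\mathrm{AVaR}_1=\mathbb E$, assumption (B2) holds for any $0<\alpha'<\alpha<1$, with
$$\theta=\tfrac12\min\{1,\ 1/\alpha-1,\ \alpha/\alpha'-1\}.$$

**Example 4.7.** For $\mathrm{msd}_{p,\varkappa}$, the measure $\nu$ has a density $D=1+h-\mathbb E_\mu h$ with $h\ge0$ and $\|h\|_{p'}\le\varkappa$. Thus $0\le D\le1+h$. Put $h'=h+gD+2\theta$. Then
$$h'\ge(1-2\theta)h\ge0,\qquad\|h'\|_{p'}\le\varkappa+6\theta .$$
Since $\mathbb E_\mu[gD]=0$, we also have $1+h'-\mathbb E_\mu h'=(1+g)D$. Therefore $\mathrm{msd}_{p,\varkappa}\prec_\theta\mathrm{msd}_{p,\varkappa'}$ whenever $\varkappa+6\theta\le\varkappa'\le1$. Since $\mathrm{msd}_{p,0}=\mathbb E$, assumption (B2) holds for any $0<\varkappa<\varkappa'\le1$, with $\theta=\min\{\varkappa,\varkappa'-\varkappa\}/6$.

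## 5 Kernels That Are Nonexpansive of Finite Order

We now weaken (B1) to
$$W_p\big(Q_t(x),Q_t(x')\big)\le|x-x'|, \tag{19}$$
with $p\in[1,\infty)$. The mapping $\mathrm{AVaR}_\alpha$ is Lipschitz in $L_p$ with the constant $\alpha^{-1/p}$. The proof of Theorem 4.1 therefore gives an $\varepsilon$-accurate lattice with $\lceil2T\alpha^{-T/p}/\varepsilon\rceil^n$ nodes per stage. This exponential growth corresponds to the product in (3). It is unavoidable, even in dimension one and for a single risk mapping.

**Theorem 5.1.** *Let $n=1$, $p\in[1,\infty)$, and $\alpha\in(0,1)$. Put*
$$b=\min\Big\{1,\frac1{2\alpha}\Big\}-\frac12>0,\qquad r=\Big\lceil\frac{p\ln5}{\ln(1/\alpha)}\Big\rceil .$$
*For every $T\ge r+2$ there is a system satisfying (19) such that every lattice that is $(b/40)$-accurate for $\mathrm{AVaR}_\alpha$ has*
$$|\mathcal L|\ge\exp\Big(\frac{b^2}2\Big\lfloor\frac{T-1}{r+1}\Big\rfloor\Big).$$

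*Proof.* Let $N=\lfloor(T-1)/(r+1)\rfloor$. The system records a word and then replays it.

It starts from $X_0=0$. For $t=1,\dots,N+1$, it draws an independent fair sign $\xi_t$ and moves to
$$X_t=\frac{1+X_{t-1}}5\ \text{ if }\xi_t=-,\qquad X_t=\frac{4-X_{t-1}}5\ \text{ if }\xi_t=+ .$$
Thus $X_t\in J_{\xi_t}$, where $J_-=[1/5,2/5]$ and $J_+=[3/5,4/5]$. The 1-Lipschitz function $G(x)=\big(\min\{x-1/5,\,4/5-x\}\big)_+$ satisfies $G(0)=0$ and $5G(X_t)=X_{t-1}$.

Next come $N$ blocks of $r$ steps. In each step, the state moves to $0$ with probability $1-\alpha$. With probability $\alpha$, it moves from $x$ to $\Pi(5^{1/r}G(x))$ in the first step of a block, and to $\Pi(5^{1/r}x)$ in the other steps. After the last block it stays in place. Condition (19) holds because $\alpha^{1/p}5^{1/r}\le1$. In this phase the state $0$ is absorbing. If the system has not been absorbed, then its state at time $\tau_k=N+1+(N+1-k)r$ equals $X_k$, for $k=1,\dots,N$.

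Let $f_\pm(x)=(1-5\,\mathrm{dist}(x,J_\pm))_+$. For $s,s'\in\{-,+\}^N$, take the costs $c_k=f_{s_k}/N$ and $c_{\tau_k}=f_{s'_k}/N$, $k=1,\dots,N$, with all others zero. Then $\|c\|\le10$. Denote the true and lattice values by $V(s,s')$ and $\widetilde V(s,s')$. They differ by at most $b/4$.

During the replay, the value functions are nonnegative and vanish at $0$. Hence $\mathrm{AVaR}_\alpha$ returns the value on the branch of probability $\alpha$. Translation equivariance then gives
$$V(s,s')=\frac1N\sum_{k=1}^N\mathrm{AVaR}_\alpha\big(\mathbf 1_{\{\xi_k=s_k\}}+\mathbf 1_{\{\xi_k=s'_k\}}\big).$$
The $k$th term of the sum is $1+2b$ if $s_k=s'_k$, and $1$ otherwise. Thus $V(s,s)=1+2b$, while the average of $V(s,s')$ over $s'$ is $1+b$.

For $i\in\mathcal I_{N+1}$, let $w(i,s')$ be the lattice value $\widetilde v_{N+1}(i)$, which does not depend on $s$. Let $\bar w(i)$ be its average over $s'$. With $P_s=N^{-1}\sum_{k\le N}f_{s_k}(Z_k)$, the argument leading to (6) yields
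$$\widetilde V(s,s')=\max_\nu\ \mathbb E^\nu\big[P_s+w(I_{N+1},s')\big].$$
Fix $s$, and let $\nu$ be optimal for $s'=s$. The same law is admissible for every $s'$, so
$$\mathbb E^\nu[P_s+w(I_{N+1},s)]\ge1+2b-\frac b4,\qquad\mathbb E^\nu[P_s+\bar w(I_{N+1})]\le1+b+\frac b4 .$$
Consequently, for every $s$ some node $i\in\mathcal I_{N+1}$ satisfies $w(i,s)-\bar w(i)\ge b/2$.

Changing one sign of $s$ changes $w(i,s)$ by at most $1/N$. By (8), a given node satisfies this inequality for at most a fraction $e^{-b^2N/2}$ of the words $s$. Hence $\#\mathcal I_{N+1}\ge e^{b^2N/2}$. ∎

## 6 Illustration: Lattices Tuned to One Risk Level

We return to the systems of Theorem 4.3, with $\theta=1/2$ and with $n$, $\eta$, and $\varepsilon$ fixed. Then $R$, $\rho$, and $\Gamma$ do not depend on $T$. For one small level $\alpha$, a lattice can use a randomized counter, in the spirit of [12], and leave the risk mapping no room to bias it.

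**Theorem 6.1.** *Let $0<\alpha\le\min\{2^{-nR},1/\#\Gamma\}$. For every $T$, the system constructed in Theorem 4.3 has a lattice that is $\varepsilon$-accurate for $\mathrm{AVaR}_\alpha$ and whose number of nodes per stage is bounded independently of $T$.*

*Proof.* Choose an integer $H$ such that $h=\rho/H$ satisfies $\sqrt{5n\rho h}+h\le\varepsilon$. If $T\le R$ or $N<H$, the system has at most $\#\Gamma\cdot2^{nRH}$ trajectories and can serve as the lattice. We may thus assume that $\delta\le h$. All positive transition probabilities of the system are at least $\alpha$, so its risk $V(c)$ is the largest total cost of a trajectory.

A node stores the initial point $y\in\Gamma$, a counter $w\in h\mathbb Z^n\cap[-\rho,\rho]^n$, the word of the $R$ increments $\xi_t$ of the current block, and a flag, *running* or *frozen*. Its location is $y+w$ plus $1/R$ times the sum of the increments of the block up to the current time. This requires at most $2\,\#\Gamma\,(2H+1)^n2^{nR}$ nodes per stage.

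At time 1, the point $y$ is uniform, $w=0$, and the chain is running. While it is running, block $k$ proceeds as follows.

- In the first step, the word is drawn uniformly. It determines $U_k$.
- The intermediate steps are deterministic.
- In the last step, with probability $1-\alpha$, the chain freezes and $w$ is unchanged. With probability $\alpha$, the counter is updated: each coordinate $w^{(j)}$ independently moves by $h\,\mathrm{sign}\,U_k^{(j)}$ with probability $\delta|U_k^{(j)}|/h$, and is then projected onto $[-\rho,\rho]$.

A frozen chain keeps its counter and uses a fixed word with sum zero in all later blocks. After time $t_N$ the node does not change.

The initial point and the words of a lattice path define a trajectory $(X_t)$ of the system. Let $d_k$ be a fixed coordinate of $y+w-Y_k$ at time $t_k$. Then $d_0=0$ and $|d_k|\le2\rho$. Before the projection the update is unbiased, with variance at most $h\delta$, and the projection cannot increase $|d_k|$. Thus, given the past and given that an update occurs, the mean of $d_k^2$ under the lattice kernel is at most $d_{k-1}^2+h\delta$.

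Now let $\nu$ be admissible. An update has total probability $\alpha$. Hence $\nu$ gives each outcome of the update at most its conditional probability, and assigns the remaining mass to freezing. Replacing an outcome by freezing changes $d_k$ by at most $h$, and $d_k^2$ by at most $4\rho h$. Freezing occurs at most once, and afterwards $d_k$ is constant. Therefore
$$\mathbb E^\nu d_k^2\le Nh\delta+4\rho h=5\rho h,\qquad\text{and so}\qquad\mathbb E^\nu|Z_t-X_t|\le\sqrt{5n\rho h}+\delta\le\varepsilon$$
for all $t\ge1$. By (6), $\widetilde V(c)\le V(c)+\varepsilon\|c\|$.

Conversely, the law that selects the initial point and the words of an optimal trajectory, and never freezes, is admissible. It gives $\widetilde V(c)\ge V(c)-\varepsilon\|c\|$. ∎

For such an $\alpha$, Example 4.6 gives $\mathbb E\prec_{1/2}\mathrm{AVaR}_\alpha\prec_{1/2}\mathrm{AVaR}_{\alpha/2}$. On the same system and at the same accuracy, each of the two levels thus has a lattice of size $O(T)$, while every lattice serving both has size at least $T^{\,n+1-C_0\eta-o(1)}$ as $T\to\infty$. We leave open the worst-case size, over all systems satisfying (B1), of lattices tuned to a single risk-averse mapping.

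## Appendix: Proof of Theorem 3.2

The notation below is local to the Appendix. The letter $C$ denotes constants depending only on $n$, and $H(\cdot)$ is the Shannon entropy with natural logarithms. Write $N=2^K$, and set
$$r=\lceil3\log_2(1/\eta)\rceil,\qquad J=K-r-\lceil\log_2\ln M\rceil .$$
Then $\eta^{-3}\le2^r\le2\eta^{-3}$ and
$$2^{J-r+1}\ge\frac{\eta^6N}{4\ln M}. \tag{20}$$
If $J<r$, the right-hand side of (10) is at most one and the assertion is trivial. We assume that $J\ge r$.

**Step 1: random velocities.** For $1\le j\le K$, let $\mathcal D_j$ be the partition of $\{1,\dots,N\}$ into the intervals $I=\{l+1,\dots,l+2^j\}$, with $l$ a multiple of $2^j$. We call $l$ and $l+2^j$ the ends of $I$, and $l+2^{j-1}$ its midpoint. Let $h_I$ equal $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. The tent $\Lambda_I(k)=\sum_{k'\le k}h_I(k')$ vanishes outside $I$ and has height $2^{j-1}$.

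Put $a=\eta^8/\sqrt K$. For all these intervals, take independent vectors $g_I$ uniform on $[-a,a]^n$, and define
$$G_k=\sum_Ig_I\Lambda_I(k),\qquad k=0,\dots,N.$$
Note that $G_0=G_N=0$. Let $m_k$ be the coordinatewise projection of $G_k-G_{k-1}$ onto $[-1,1]^n$. Each coordinate of $G_k-G_{k-1}$ has second moment $Ka^2/3=\eta^{16}/3$. Since $(|x|-1)_+\le x^2$,
$$\mathbb E|G_k-G_{k-1}-m_k|\le C\eta^{16}.$$

Let $\varphi$ be the first path, in a fixed ordering of $\mathcal F$, that satisfies (9) with $\gamma=\eta^{16}$. Put $w_k=\varphi_k-G_k$. Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of the $g_I$. Then
$$\mathbb E|w_\tau-w_{\tau-1}|\le C\eta^{16}. \tag{21}$$

For $I\in\mathcal D_j$, define the Haar coefficient $e_I=2^{-j}\sum_k(w_k-w_{k-1})h_I(k)$. Set $\zeta_j=|e_I|/a$ for the interval $I\in\mathcal D_j$ containing $\tau$, and let $\bar\zeta=K^{-1}\sum_{j=1}^K\zeta_j$. By the Cauchy–Schwarz inequality,
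$$\bar\zeta\le\eta^{-8}\Big(\sum_{I\ni\tau}|e_I|^2\Big)^{1/2}.$$
Given the $g_I$, the averages of $w_k-w_{k-1}$ over the shrinking dyadic intervals containing $\tau$ form a martingale. Its differences are $\pm e_I$, and its last value is $w_\tau-w_{\tau-1}$. We apply (7) to each coordinate, integrate over the $g_I$, and use (21). This gives $\mathbb P\{\bar\zeta>x\}\le C\eta^8/x$, and therefore
$$\mathbb E\,\bar\zeta^{1/2}\le\int_0^\infty\min\{1,\,C\eta^8/x^2\}\,dx\le C\eta^4. \tag{22}$$

**Step 2: counting by scales.** Put $b_j=\eta^2a2^j$, and call the sets $b_j(q+[0,1)^n)$, $q\in\mathbb Z^n$, *$j$-cubes*. Let $n_{j,k}(x)$ be the number of points of $S_k$ in the $j$-cube containing $x$. Define
$$\psi_{j,k}(x)=\frac{2^n\,n_{j,k}(x)}{n_{j+1,k}(x)}-1,$$
with $\psi_{j,k}(x)=0$ if the denominator vanishes. These functions are deterministic and take values in $[-1,2^n-1]$. Each of them is constant on $j$-cubes and has mean zero on every $(j+1)$-cube.

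For $x\in S_k$ all the counts are positive, and
$$\ln\frac{n_{j+1,k}(x)}{n_{j,k}(x)}=n\ln2-\ln\big(1+\psi_{j,k}(x)\big)\ge n\ln2-\psi_{j,k}(x).$$
Summing over $j$, we obtain
$$\ln n_{J+1,\tau}(\varphi_\tau)\ge(J-r+1)\,n\ln2-\sum_{j=r}^J\psi_{j,\tau}(\varphi_\tau).$$
We shall prove that
$$\sum_{j=r}^J\mathbb E\,\psi_{j,\tau}(\varphi_\tau)\le C\eta K. \tag{23}$$
By Jensen's inequality and (20), $\mathbb E\,n_{J+1,\tau}(\varphi_\tau)$ is then at least the right-hand side of (10). Since $b_{J+1}\le N$, some realization of $\varphi$ satisfies (10). Thus (23) implies the theorem.

**Step 3: a short description of $w$ at each scale.** For $r\le j\le J$, put
$$d_j=\eta b_j,\qquad L_j=2^{j+r},\qquad N_j=N/2^j .$$
By the choice of $J$, we have $\ln M\le N/L_j$. Define a random path $y^j$ as follows. At the multiples of $L_j$, round each coordinate of $w_k$ to a nearest multiple of $d_j$. Between these times, interpolate linearly.

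We first show that $y^j$ is usually close to $w$. On an interval of $\mathcal D_{j+r}$, the path $w$ equals its linear interpolant plus $\sum e_I\Lambda_I$, where the sum is over that interval and its dyadic subintervals. Therefore
$$|w_\tau-y^j_\tau|\le\frac{d_j}2+\sum_{i\le j+r}a\,2^{i-1}\zeta_i .$$
On the event $B_j=\{|w_\tau-y^j_\tau|>d_j\}$ we thus have
$$\sum_{i\le j+r}2^{i-j-r}\zeta_i>\eta^32^{-r}\ge\eta^6/2 .$$
The left-hand sides sum over $j$ to at most $2K\bar\zeta$. Hence the number of events $B_j$ that occur is at most $\min\{K,\,4K\eta^{-6}\bar\zeta\}\le2K\eta^{-3}\bar\zeta^{1/2}$. By (22),
$$\sum_{j=r}^J\mathbb P(B_j)\le C\eta K. \tag{24}$$

We next bound the entropy of $y^j$. Its values at $0$ and $N$ are determined by $\varphi_0$ and $\varphi_N$, so they contribute at most $2\ln M\le2N/L_j$. The remaining values are determined recursively by the integer vectors
$$q_I=\big(2y^j_{\rm mid}-y^j_{\rm left}-y^j_{\rm right}\big)/d_j,\qquad I\in\mathcal D_i,\quad i>j+r,$$
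where the subscripts refer to the midpoint and the ends of $I$. Since $2w_{\rm mid}-w_{\rm left}-w_{\rm right}=2^ie_I$, for $i=j+r+s$ we get
$$|q_I|\le2+2^{s+1}\eta^{-6}\,|e_I|/a .$$
The weights $(1+|q|)^{-2n}$ are summable on $\mathbb Z^n$. Gibbs' inequality then gives
$$H(q_I)\le C+2n\,\mathbb E\ln(1+|q_I|)\le C\Big(s+\ln\frac1\eta+\mathbb E\ln\big(1+|e_I|/a\big)\Big).$$
There are $2^{-s}N/L_j$ intervals in $\mathcal D_{j+r+s}$, and $N/L_j\le\eta^3N_j$. By subadditivity of entropy,
$$\frac{H(y^j)}{N_j}\le C\eta^3\Big(\ln\frac1\eta+\sum_{i>j+r}2^{j+r-i}\,\mathbb E\ln(1+\zeta_i)\Big).$$
Concavity gives $\sum_i\ln(1+\zeta_i)\le K\ln(1+\bar\zeta)\le K\bar\zeta^{1/2}$. Summing over $j$ and using (22), we conclude that
$$\sum_{j=r}^J\frac{H(y^j)}{N_j}\le C\eta^3K\Big(\ln\frac1\eta+1\Big)\le C\eta^2K. \tag{25}$$

**Step 4: a short description creates little bias.** Fix $j$ with $r\le j\le J$, and put
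$$\psi^+_{j,k}(x)=\max_{|x'-x|\le d_j}\psi_{j,k}(x').$$
This function differs from $\psi_{j,k}$ only within distance $\eta b_j$ of the faces of the $j$-cubes. That set occupies at most a fraction $2n\eta$ of each cube. Hence the mean of $\psi^+_{j,k}$ on every $(j+1)$-cube is at most $C\eta$.

For a deterministic path $y$, define
$$\Psi(y)=\sum_{I\in\mathcal D_j}\Psi_I(y),\qquad\Psi_I(y)=2^{-j}\sum_{k\in I}\psi^+_{j,k}(G_k+y_k).$$
Condition on all $g_I$ with $I\notin\mathcal D_j$. For $k\in I\in\mathcal D_j$, the point $G_k+y_k$ is then a constant plus $g_I\Lambda_I(k)$. Thus the $N_j$ variables $\Psi_I(y)$ are conditionally independent, with values in $[-1,2^n-1]$.

If $\Lambda_I(k)\ge\eta2^j$, the point $G_k+y_k$ is uniform on a cube of side at least $b_{j+1}/\eta$. Whole $(j+1)$-cubes fill all but a fraction $2n\eta$ of this cube. The conditional mean of $\psi^+_{j,k}(G_k+y_k)$ is therefore at most $C\eta$. The remaining indices $k\in I$ number at most $2\eta2^j+1\le3\eta2^j$, because $2^j\ge\eta^{-3}$. Consequently, each $\Psi_I(y)$ has conditional mean at most $C\eta$. Applying (8) and removing the conditioning, we get
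$$\mathbb E\,e^{\eta\Psi(y)}\le e^{C\eta^2N_j}\qquad\text{for every deterministic }y.$$

The random path $y^j$ depends on the $g_I$, but it takes only countably many values. With $\pi(y)=\mathbb P\{y^j=y\}$,
$$\mathbb E\big[\pi(y^j)\,e^{\eta\Psi(y^j)}\big]\le\sum_y\pi(y)\,\mathbb E\,e^{\eta\Psi(y)}\le e^{C\eta^2N_j}.$$
Jensen's inequality yields
$$\eta\,\mathbb E\,\Psi(y^j)\le C\eta^2N_j+H(y^j).$$

Finally, $\mathbb E\,\Psi(y^j)=N_j\,\mathbb E\,\psi^+_{j,\tau}(G_\tau+y^j_\tau)$. Outside $B_j$ we have $\psi_{j,\tau}(\varphi_\tau)\le\psi^+_{j,\tau}(G_\tau+y^j_\tau)$. It follows that
$$\mathbb E\,\psi_{j,\tau}(\varphi_\tau)\le C\eta+\frac{H(y^j)}{\eta N_j}+2^n\,\mathbb P(B_j).$$
Summing over $j$ and using (24) and (25), we obtain (23). ∎
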